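# Global Optimization between the Worst Case and the Wiener Measure

Claude

*Autonomous unpublished manuscript*

We study the maximization of $f=g+\sigma X$ on $[0,1]^d$ from exact function values. Here $g$ is an unknown element of a Hölder ball of order $\beta>0$, and $X$ is a Gaussian field with stationary increments whose spectral density decays like $|\omega|^{-2H-d}$, where $0<H<2$. Error and cost are averaged over $X$ and maximized over $g$. We determine the order of the minimal error of nonadaptive methods and, for errors below a small multiple of $\sigma$, the order of the minimal expected cost of adaptive methods. Both are uniform in $\sigma$ and in the radius of the ball. There is a transition at $\beta=H$. For the Wiener measure, a fixed ball, and fixed $\sigma$, the minimal error of $n$ adaptive evaluations has order $n^{-\beta/(1-2\beta)}$ if $\beta<1/2$ and is $\exp(-\Theta(\sqrt n))$ if $\beta\ge1/2$. The main tool is a sharp bound for the set of near maximizers of $g+X$ that holds uniformly over all continuous $g$.

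## 1. Introduction

Let $D=[0,1]^d$, let $C$ be the space of continuous functions on $D$, and put $Z(f)=\max_D f$. We write $|\cdot|$ for the maximum norm on $\mathbb R^d$. The task is to find, from finitely many values of $f$, a point $\hat x$ for which $Z(f)-f(\hat x)$ is small. We assume that
$$f=g+\sigma X,\qquad \sigma>0,$$
where $g$ is chosen by an adversary and the random field $X$ is drawn afterwards.

Fix $\beta>0$ and $L\ge0$, and put $l=\lceil\beta\rceil-1$. The function $g$ belongs to the class $G$ of all functions in $C^l(D)$ whose partial derivatives of order $l$ are Hölder continuous with exponent $\beta-l$ and constant $L$.

The field $X$ is a continuous centered Gaussian field on $\mathbb R^d$ with
$$E\,X(s)X(t)=\int(e^{i\omega\cdot s}-1)(e^{-i\omega\cdot t}-1)\,\rho(\omega)\,d\omega. \tag{1}$$
Throughout, $\rho$ is even, $\int_{|\omega|\le1}|\omega|^2\rho(\omega)\,d\omega<\infty$, and for some $0<H<2$ and $c,c'>0$,
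$$\rho(\omega)\ge c\,(1+|\omega|)^{-2H-d}\ \text{ for all }\omega,\qquad \rho(\omega)\le c'|\omega|^{-2H-d}\ \text{ for }|\omega|\ge1. \tag{2}$$
The Wiener measure corresponds to $d=1$ and $H=1/2$. Further examples are the Lévy fractional Brownian fields, and $Y-Y(0)$ for a Matérn field $Y$ of smoothness $H<2$.

A method consists of an information operator $N$ and an algorithm $\phi$. The operator evaluates $f$ at successive nodes. Each node, and the decision to stop, may depend measurably on the values seen so far. The operator is nonadaptive if its nodes are fixed in advance. The measurable mapping $\phi$ turns the data into a point of $D$. For $1\le p<\infty$ the error is
$$e_p(\phi,N)=\sup_{g\in G}\Big(E\big(Z(f)-f(\phi\circ N(f))\big)^p\Big)^{1/p},\qquad f=g+\sigma X.$$
Let $r_p^{\rm non}(n)$ and $r_p^{\rm ad}(n)$ be the infima of this error over nonadaptive and over arbitrary methods that never use more than $n$ nodes. The cost of a method is the supremum over $g\in G$ of its expected number of nodes. The infimum of the cost over methods with error at most $\varepsilon$ is denoted by $\operatorname{comp}_p(\varepsilon)$. This is a smoothed analysis in the sense of Spielman and Teng (2004). It lies between the worst case and average case settings of Traub et al. (1988).

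These two settings give opposite answers about adaption. In the worst case on $G$, adaptive and nonadaptive methods both have minimal error of order $Ln^{-\beta/d}$ (see Novak (1988)). For the Wiener measure, Ritter (1990) found the order $n^{-1/2}$ for nonadaptive methods, showed that adaption helps, and asked by how much. Calvin et al. (2017) achieved every polynomial rate, and Calvin (2007) gave the lower bound $\exp(-cn/\ln n)$. Grill et al. (2018) reached accuracy $\varepsilon$ with probability $1-\varepsilon$ from $O(\ln^2(1/\varepsilon))$ evaluations on average.

These average case results presuppose the statistical model. If $X$ is Brownian motion and $g$ is not absolutely continuous, the laws of $g+\sigma X$ and $\sigma X$ are mutually singular, so a change of measure does not extend them. We determine how much of the advantage of adaption survives when only a small part of the objective function is random.

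## 2. Statement of the Results

We write $\lesssim$ and $\asymp$ for inequality and equality up to positive constants. Unless stated otherwise, constants depend only on $d,\rho,\beta,p$ and on the order of the moment under consideration. They never depend on $g$.

Our first result requires no smoothness of $g$ (Theorem 1).

*For all $g\in C$, $k\in\mathbb N$, and $0<\varepsilon\le\sigma$, the function $f=g+\sigma X$ satisfies*
$$E\big(\operatorname{vol}\{t\in D: f(t)\ge Z(f)-\varepsilon\}\big)^k\lesssim(\varepsilon/\sigma)^{kd/H}. \tag{3}$$

By Lemma 4 this order is attained for $g=0$. Thus no choice of $g$ makes the set of near maximizers larger, apart from a constant factor.

For Brownian motion, $g=0$, and $k=1$, a discrete form of (3) was obtained by Grill et al. (2018) from the decomposition of the path into two meanders. No such decomposition is available here. Ota (2026) studies the diameter of the set of near maximizers of a Gaussian process. For Brownian motion the expected diameter has order $\varepsilon$, while we need the volume, which has order $\varepsilon^2$. The principle that a random perturbation isolates the optimum comes from discrete optimization; see Mulmuley et al. (1987) and Beier and Vöcking (2006).

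Next we consider nonadaptive methods (Theorem 2).

*There is a constant $n_0$ such that for all $L\ge0$, $\sigma>0$, and $n\ge n_0$,*
$$r_p^{\rm non}(n)\asymp L\,n^{-\beta/d}+\sigma\,n^{-H/d}. \tag{4}$$

So the perturbation does not help nonadaptive methods. Formula (4) extends Theorem 4 of Ritter (1990). It is free of the factor $\sqrt{\ln n}$ that occurs in uniform approximation and in the discretization bound of Borovkov et al. (2017) for fractional Brownian motion.

The main result concerns adaptive methods (Theorem 3). Put
$$\gamma=d/\beta-d/H.$$

*There is a constant $\varepsilon_0>0$ such that for all $L\ge0$, $\sigma>0$, and $0<\varepsilon\le\varepsilon_0\sigma$,*
$$\operatorname{comp}_p(\varepsilon)\asymp\Big(\ln\frac\sigma\varepsilon\Big)^{1+d/(2H)}+\Big(\frac L\sigma\Big)^{d/\beta}\cdot\begin{cases}(\sigma/\varepsilon)^{\gamma},&\beta<H,\\ \ln(\sigma/\varepsilon),&\beta=H,\\ 1,&\beta>H.\end{cases} \tag{5}$$

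For $\varepsilon$ of order $\sigma$, formula (5) reduces to the worst case order $1+(L/\varepsilon)^{d/\beta}$. Now fix $L,\sigma>0$ and let $\varepsilon\to0$. If $\beta<H$, adaption divides the cost by a factor of exact order $(\sigma/\varepsilon)^{d/H}$. If $\beta\ge H$, the cost is polylogarithmic and has the same order as for $L=0$, however small $\sigma$ is.

The same transition occurs for a fixed number of nodes (Theorem 4).

*Fix $L,\sigma>0$. For large $n$, and with constants that may depend on $L$ and $\sigma$,*
$$r_p^{\rm ad}(n)\asymp n^{-1/\gamma}\ \text{ if }\beta<H,\qquad \ln\frac1{r_p^{\rm ad}(n)}\asymp n^{2H/(2H+d)}\ \text{ if }\beta\ge H. \tag{6}$$

All upper bounds for errors and costs remain true, with the same constants, if $G$ is replaced by $g_0+G$ for an arbitrary known $g_0\in C$. We prove them in this form. In the lower bounds $g_0=0$.

The adaptive methods are of familiar types. One is a branch and bound method whose cost is controlled by the number of nearly optimal cells, as in Munos (2011) and Grill et al. (2018). The other refines a prescribed number of cells on each level, as in Bartlett et al. (2019). Our lower bounds use the classical device of hiding bumps; see Novak (1988) and, for bumps in nearly optimal regions, Bachoc et al. (2021). What is new is the control of the nearly optimal cells for arbitrary $g$ without logarithmic losses, and the resulting matching bounds.

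## 3. Gaussian Decompositions

After division by $\sigma$ we may assume $\sigma=1$. Let $\mathcal Q_j$ be the set of closed dyadic subcubes of $D$ with side $h_j=2^{-j}$, and let $x_Q$ be the center of $Q$. Put
$$s_j=h_j^H,\qquad a=d/H,$$
so that $s_j^{-a}=2^{jd}$. Let $\tau(f)$ be the lexicographically first maximizer of $f\in C$. Define
$$\Delta_Q(f)=Z(f)-\max_Qf,\qquad M_j(f,r)=\#\{Q\in\mathcal Q_j:\Delta_Q(f)\le r\}.$$
These quantities do not change when a constant is added to $f$. For $k\in C$ we have
$$\Delta_Q(f+k)\le\Delta_Q(f)+\max k-\min k. \tag{7}$$

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$. Put $\psi_{x,v}(t)=\psi((t-x)/v)$, and $\psi_Q=\psi_{x_Q,h_j}$ for $Q\in\mathcal Q_j$. By scaling there is $c_1>0$ such that
$$c_1Lv^\beta\sum_x\psi_{x,v}\in G\quad\text{if the centers }x\text{ have mutual distances at least }2v. \tag{8}$$

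We say that functions $k_1,\dots,k_m$ *split off* if, on an extension of the probability space,
$$X=X'+\sum_i\xi_i\,(k_i-k_i(0)),$$
where the $\xi_i$ are independent standard normal variables and $X'$ is a Gaussian field independent of them.

**Lemma 1.** *There is a constant $0<b\le1$ with the following properties.*

(i) *For $x\in\mathbb R^d$ and $0<v\le1$, the function $bv^H\psi_{x,v}$ splits off.*

(ii) *For every $J$, the family of all $bs_j\psi_Q$ with $Q\in\mathcal Q_j$ and $j\le J$ splits off.*

*Proof.* Let $\|k\|_{(t)}^2=\int|\hat k(\omega)|^2(1+|\omega|)^{2t}d\omega$ and $\nu=H+d/2$. For smooth $k$ with compact support, Fourier inversion, the Cauchy–Schwarz inequality, and (2) give
$$\Big(\sum_i\alpha_i(k(t_i)-k(0))\Big)^2\lesssim\|k\|_{(\nu)}^2\operatorname{Var}\sum_i\alpha_iX(t_i).$$
Suppose that $\|\sum z_ik_i\|_{(\nu)}$ is below a sufficiently small constant whenever $\sum z_i^2=1$. Then the kernel (1) minus $\sum_i(k_i(s)-k_i(0))(k_i(t)-k_i(0))$ is nonnegative definite, so the $k_i$ split off.

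Since $\|v^H\psi_{x,v}\|_{(\nu)}\lesssim1$, we obtain (i). For (ii) let $F_j=s_j\sum_{Q\in\mathcal Q_j}z_Q\psi_Q$ and $y_j^2=\sum_{Q\in\mathcal Q_j}z_Q^2$. The supports on one level have bounded overlap. Hence $\|F_j\|_{(t)}\lesssim2^{j(t-\nu)}y_j$ for integers $t\ge0$, and by Hölder's inequality for all $t\ge0$. For $i\le j$ it follows that
$$|\langle F_i,F_j\rangle_{(\nu)}|\le\|F_i\|_{(2\nu)}\|F_j\|_{(0)}\lesssim2^{-(j-i)\nu}y_iy_j.$$
Thus $\|\sum F_j\|_{(\nu)}^2\lesssim\sum y_j^2$. ∎

Let $\Phi$ be the standard normal distribution. For measurable $F\ge0$ and $t>0$ we shall use
$$\int_{z\le K}F(z+t)\,\Phi(dz)\le e^{tK+t^2/2}\int F\,d\Phi, \tag{9}$$
$$\inf_{|z|\le1}F(z)\le2\int F\,d\Phi. \tag{10}$$

## 4. Nearly Optimal Cubes

Raising $f$ by a bump over a nearly optimal cube moves the maximizer close to that cube. This change costs only a constant factor in probability, unless the Gaussian coefficient of the bump is already large. In that case we reset the coefficient and compare with a coarser level.

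**Theorem 1.** *For all $g\in C$, $j\ge0$, $u\ge1$, and $k\in\mathbb N$,*
$$E\,M_j(g+X,us_j)^k\lesssim u^{ak}.$$
*In particular, (3) holds.*

*Proof.* Let $f=g+X$. Fix $J$ and put $S_k=\max_{j\le J}E\,M_j(f,s_j)^k$. Then $S_k<\infty$ and $S_0=1$.

Given $u\ge1$, let $i=\min(j,\lceil H^{-1}\log_2u\rceil)$. Passing to ancestors gives $M_j(f,us_j)\le2^{di}M_{j-i}(f,s_{j-i})$. Hence
$$E\,M_j(f,us_j)^k\le(2^du^a)^kS_k,\qquad j\le J. \tag{11}$$
It suffices to bound $S_k$ independently of $J$ and $g$.

Fix $j\le J$ and $Q\in\mathcal Q_j$, and write $s=s_j$. By Lemma 1(i), $f=f_\xi$ up to an additive constant, where $f_z=g+X'+zbs\psi_Q$. Put
$$T_Q(f,r)=1\{\Delta_Q(f)\le r\}\,M_j(f,r)^{k-1},$$
so that $\sum_QT_Q(f,r)=M_j(f,r)^k$. We split $E\,T_Q(f,s)$ according to whether $\xi\le K$ or $\xi>K$, with $K>0$ to be chosen.

Suppose that $\Delta_Q(f_z)\le s$. The function $f_{z+2/b}=f_z+2s\psi_Q$ exceeds $Z(f_z)$ somewhere on $Q$, so its maximizers lie in the set where $\psi_Q>0$. Together with (7) this gives
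$$T_Q(f_z,s)\le1\{|\tau(f_{z+2/b})-x_Q|<h_j\}\,M_j(f_{z+2/b},3s)^{k-1}.$$
Condition on $X'$ and apply (9). With a constant $c_K$ we get
$$E\big[T_Q(f,s);\,\xi\le K\big]\le c_K\,E\big[M_j(f,3s)^{k-1};\,|\tau(f)-x_Q|<h_j\big].$$

If $z>K$ and $|z'|\le1$, then (7) gives $T_Q(f_z,s)\le T_Q(f_{z'},(z+2)s)$. By (10),
$$E\big[T_Q(f,s);\,\xi>K\big]\le2\int_K^\infty E\,T_Q(f,(z+2)s)\,\Phi(dz).$$

Now sum over $Q$. A point has distance less than $h_j$ from at most $2^d$ centers. Using (11) we obtain
$$S_k\le2^dc_K(2^d3^a)^{k-1}S_{k-1}+2^{dk+1}S_k\int_K^\infty(z+2)^{ak}\,\Phi(dz).$$
For a large $K$ depending only on $d,a,k$, the last term is at most $S_k/2$. Induction on $k$ gives $S_k\lesssim1$.

For (3) choose $j$ with $s_{j+1}<\varepsilon\le s_j$. The volume in question is at most $h_j^dM_j(f,s_j)$. ∎

The next estimate treats all levels at once. It is used only for the second part of (6).

**Proposition 1.** *There is a constant $c$ such that for all $g\in C$, $J\ge1$, $\kappa\ge1$, and $t>0$,*
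$$P\Big\{\sum_{j\le J}M_j(g+X,\kappa s_j)>c\,\kappa^a(J+\ln\kappa+t)\Big\}\le e^{-t}+2^{dJ+1}e^{-\kappa^2/2}.$$

*Proof.* Use Lemma 1(ii), condition on $X'$, and put
$$Y_j=g+X'+b\sum_{i<j}s_i\sum_{Q\in\mathcal Q_i}\xi_Q\psi_Q.$$
We may replace $g+X$ by $f=Y_{J+1}$. Let $\Gamma$ be the event that all $|\xi_Q|\le\kappa$. Its complement has probability at most $2^{dJ+1}e^{-\kappa^2/2}$. On $\Gamma$ we have $\max|f-Y_j|\le c'\kappa s_j$ for all $j$, with a constant $c'$.

Fix $y\in\mathbb R$ and put $\kappa'=(c'+2)\kappa$. For $Q\in\mathcal Q_j$ with $j\le J+1$ define
$$u_Q=(y-\max_QY_j)/s_j.$$
Call $Q$ *live* if this quantity is at most $\kappa'$ for $Q$ and all its ancestors. Let $T_y$ be the number of live cubes on levels $0,\dots,J$. We claim that
$$P\{Z(f)\le y,\ T_y>T\}\le\exp(1-c''\kappa^{-a}T) \tag{12}$$
for a constant $c''>0$.

The claim implies the proposition. Indeed, let $y$ be the smallest element of $Z(Y_0)+s_J\mathbb Z$ with $y\ge Z(f)$. On $\Gamma$ there are $O(\kappa2^{JH})$ possible values of $y$, and every cube counted by $M_j(f,\kappa s_j)$ is live. It remains to sum (12) over these values.

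To prove (12), consider a live cube $Q\in\mathcal Q_j$ with $j\le J$. Write $u=u_Q$ and condition on the coefficients of levels below $j$. Let $B=b\sum|\xi_{Q'}|$, where the sum runs over the $3^d$ cubes of level $j$ that meet $Q$. For cubes outside $D$ we use additional independent normal variables. Every child of $Q$ has a value
$$u'\ge2^H(u-B).$$
A child that contains a maximizer of $Y_j$ on $Q$ has a value
$$u'\le2^H(u-\eta),$$
where $\eta$ is a linear combination of the same $\xi_{Q'}$ with variance between $b^2$ and $3^db^2$.

Define $u_1$ by $(1-2^{-H})u_1=EB+1$, and put
$$\chi(u)=\max(1,u-u_1)^{-a},\qquad\theta=\chi(2^H\kappa'),\qquad\Psi(u)=(\chi(u)-\theta)^+-Ku^-.$$
Here $u^-=\max(-u,0)$, and $K$ is chosen below. Note that $\theta\gtrsim\kappa^{-a}$. Since $u\le\kappa'$, both $\chi(u)$ and $\chi(2^H(u-B))$ are at least $\theta$. Therefore, for any $u_2>0$,
$$\sum_{\text{children}}\Psi(u')-\Psi(u)\le-\theta+W_Q,$$
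where
$$W_Q=\begin{cases}2^d\chi(2^H(u-B))-\chi(u),&u\ge u_2,\\ 2^d-K\big(2^H(\eta-u)^+-u^-\big),&u<u_2.\end{cases}$$
We show that $u_2$, $K$, and $0<\lambda_0\le1$ can be chosen so that $Ee^{\lambda_0W_Q}\le1$ for every $u$.

In the first case put $x=u-u_1$. Since $Ha=d$, for $x\ge1$ we have
$$W_Q=\max(2^{-H},\,x+1+EB-B)^{-a}-x^{-a}.$$
As $B$ has Gaussian tails, Taylor's formula gives $EW_Q=-(a+o(1))x^{-a-1}$ and $EW_Q^2=O(x^{-2a-2})$ as $x\to\infty$. Also $|W_Q|\le2^d$, and $e^z\le1+z+z^2$ for $|z|\le1$. This settles the first case for a large constant $u_2$ and all $\lambda_0\le2^{-d}$.

In the second case,
$$E\big(2^H(\eta-u)^+-u^-\big)=(2^H-1)u^-+2^HE(\eta-|u|)^+,$$
which is bounded away from zero for $u<u_2$. Choose $K$ so that $EW_Q\le-1$. As $W_Q$ is a Lipschitz function of $\eta$, Gaussian concentration gives $Ee^{\lambda_0W_Q}\le\exp(-\lambda_0+O(\lambda_0^2))\le1$ for small $\lambda_0$.

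The variables $W_Q$ on one level fall into $3^d$ classes of conditionally independent variables. By Hölder's inequality, $E\exp(\lambda\sum W_Q)\le1$ for $\lambda=3^{-d}\lambda_0$. Let $V_j$ be the sum of $\Psi(u_Q)$ over the live cubes of level $j$. A child of a live cube that is not itself live has $\Psi\ge0$. Hence
$$\exp\big(\lambda V_j+\lambda\theta\cdot\#\{\text{live cubes on levels below }j\}\big)$$
is a supermartingale with initial value at most $e$. If $Z(f)\le y$, then $u_Q\ge0$ on level $J+1$, so $V_{J+1}\ge0$. Markov's inequality gives (12). ∎

## 5. Approximation near the Maximum

The largest interpolation error of $X$ over all cubes of level $j$ carries a factor $\sqrt j$. We show that this factor is absent on the cubes that matter for optimization.

**Lemma 2.** *Let $K\ge1$ and $q\ge a$. For $Q$ in a subset of $\mathcal Q_j$, let $\eta_Q$ be centered and jointly Gaussian with $X$. Assume that the $\eta_Q$ have a common standard deviation $v\le K$ and that $|E\eta_QX(t)|\le Ks_j$ on $D$. Then for all $g\in C$,*
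$$E\sum_Q|\eta_Q|^q\,1\{\Delta_Q(g+X)\le Ks_j|\eta_Q|\}\lesssim1,$$
*with a constant that also depends on $K$.*

*Proof.* We may assume $v>0$. Put $\xi=\eta_Q/v$ and $k(t)=E\xi X(t)$. Then $X'=X-\xi k$ is independent of $\xi$, and $|k|\le Ks_j/v$. Let $f_z=g+X'+zk$.

Suppose that $\Delta_Q(f_z)\le Ks_jv|z|$ and $|z'|\le1$. By (7), $\Delta_Q(f_{z'})\le u(z)s_j$, where $u(z)=3K^3(1+|z|)/v\ge1$. By (10) and Theorem 1, the expectation in the lemma is at most
$$2\int(v|z|)^q\,E\,M_j(g+X,u(z)s_j)\,\Phi(dz)\lesssim v^{q-a}\lesssim1.\qquad∎$$

Let $I_Q$ be tensor product interpolation of degree $\max(3,l)$ in each variable, at the equidistant grid of $Q$ that includes the vertices. We regard $I_Qf$ as a polynomial on $\mathbb R^d$. For $Q\in\mathcal Q_j$ put $Q^+=x_Q+h_j[-2,2]^d$.

**Lemma 3.** *There are random variables $\zeta_Q\ge0$ and a constant $c>0$ such that, for all $j$ and $Q\in\mathcal Q_j$,*
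$$\max_{Q^+}|X-I_QX|\lesssim s_j\zeta_Q,\qquad P\{\zeta_Q>u\}\lesssim e^{-cu^2}. \tag{13}$$
*Moreover, for $K\ge1$, $q>4a$, and all $g\in C$,*
$$E\sum_{Q\in\mathcal Q_j}\zeta_Q^q\,1\{\Delta_Q(g+X)\le Ks_j\zeta_Q\}\lesssim1, \tag{14}$$
*with a constant that also depends on $K$.*

*Proof.* Put $h=h_j$, $\alpha=H/2$, and $R(y)=(X-I_QX)(x_Q+hy)/s_j$ for $y\in[-2,2]^d$. For $y\ne y'$ consider
$$\eta=\frac{R(y)-R(y')}{|y-y'|^\alpha}.$$
This is a linear functional of $X$ that vanishes on polynomials of degree at most three. Its value $m(\omega)$ on the function $e^{i\omega\cdot t}$ satisfies
$$|m(\omega)|\lesssim s_j^{-1}\min(|h\omega|^4,|h\omega|^\alpha).$$
For $|h\omega|\le1$ this follows by subtracting the cubic Taylor polynomial at $x_Q$. For $|h\omega|>1$ it follows from $|e^{iz}-1|\le2|z|^\alpha$ and the fact that the interpolant has bounded gradient as a function of $y$.

Since $H<2$, the assumptions on $\rho$ yield
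$$E\eta^2=\int|m|^2\rho\lesssim1,\qquad|E\eta X(t)|\le2\int|m|\rho\lesssim s_j. \tag{15}$$
For given $y$ and $y'$, the variance is the same for all $Q\in\mathcal Q_j$.

We now chain along the grids $2^{-i}\mathbb Z^d\cap[-2,2]^d$, $i\ge1$. Link each point of the first grid to $(\frac12,\dots,\frac12)$, where $R$ vanishes. Link each new point of a later grid to a nearest point of the preceding grid. Stage $i$ has $O(2^{id})$ links of length $O(2^{-i})$. For a link $e$ of stage $i$, let $\eta_{Q,e}$ be the variable above and let $w_e=2^{-i\alpha/2}$. Put
$$\zeta_Q=\sup_ew_e|\eta_{Q,e}|.$$
Then $\max|R|\lesssim\sum_i2^{-i\alpha/2}\zeta_Q\lesssim\zeta_Q$. The tail bound in (13) follows from (15) and a union bound.

For $q>4a$ we have $\sum_ew_e^q\lesssim1$. In particular, the supremum is attained almost surely. Since $w_e\le1$,
$$\zeta_Q^q\,1\{\Delta_Q\le Ks_j\zeta_Q\}\le\sum_ew_e^q\,|\eta_{Q,e}|^q\,1\{\Delta_Q\le Ks_j|\eta_{Q,e}|\}.$$
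Lemma 2, applied to each link, gives (14). ∎

Choose measurably nested cubes $Q_j^*\in\mathcal Q_j$ that contain $\tau(g+X)$. They have $\Delta_{Q_j^*}=0$. By (14),
$$E\,\zeta_{Q_j^*}^q\lesssim1\quad\text{for every }q\ge1,\text{ uniformly in }j\text{ and }g\in C. \tag{16}$$

The lower bounds need information about the unperturbed field. Let $\tau=\tau(X)$ and $D_0=[\frac14,\frac34]^d$. For $K\ge1$ and $0<h\le\frac14$ define the event
$$O_h=\{\tau\in D_0\text{ and }X(t)\ge Z(X)-Kh^H\text{ whenever }|t-\tau|\le h\}.$$

**Lemma 4.** *We have $c_0:=P\{\tau\in D_0\}>0$ and $P(\{\tau\in D_0\}\setminus O_h)\lesssim1/K$. Moreover, $P\{\tau\in Q\}\lesssim h_j^d$ for all $Q\in\mathcal Q_j$ with $Q\subset D_0$.*

*Proof.* Apply Lemma 1(i) with $v=1/4$ at the center of $D$. Given $X'$, we have $\tau\in D_0$ for all sufficiently large values of $\xi$. Hence $c_0>0$.

Choose $j$ with $h\le h_j<2h$. Write $Q_i=Q_i^*$ and $P_i=I_{Q_i}X$. The cubes $Q_i^+$ are nested. By (13) and the equivalence of norms on polynomials of fixed degree, the second derivatives of $P_i-P_{i-1}$ on $Q_i^+$ are
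$$O\big(h_i^{H-2}(\zeta_{Q_i}+\zeta_{Q_{i-1}})\big).$$
Sum over $1\le i\le j$ and use (16) and $H<2$. It follows that the maximum of the absolute second derivatives of $P_j$ on $Q_j^+$ has expectation $O(h^{H-2})$. Another application of (13) gives
$$E\max_{|y|\le h}|X(\tau+y)+X(\tau-y)-2X(\tau)|\lesssim h^H.$$
If $\tau\in D_0$, then $X(\tau-y)\le X(\tau)$, so this maximum bounds $X(\tau)-X(\tau+y)$. Markov's inequality proves the second assertion.

Finally, let $D'=[0,\frac14]^d$. If $Q\subset D_0$, then $j\ge2$. For every $Q'\in\mathcal Q_j$ in $D'$, the translation that takes $Q'$ to $Q$ maps $D'$ into $D$. Since the increments are stationary,
$$P\{\tau\in Q\}\le P\{\max_{Q'}X=\max_{D'}X\}.$$
Sum over the $(4h_j)^{-d}$ cubes $Q'$. The sum on the right is $O(1)$ by Theorem 1, applied to the field $X(\cdot/4)$, which also satisfies our assumptions. ∎

For the upper bounds let $f=g_0+g+X$, with $g_0\in C$ known and $g\in G$. A bounded number of evaluations determines $f_Q=g_0+I_Q(f-g_0)$. By Taylor's formula and (13), there is a constant $c_2\ge1$ such that
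$$\max_Q|f-f_Q|\le e_Q:=c_2(Lh_j^\beta+s_j\zeta_Q),\qquad Q\in\mathcal Q_j. \tag{17}$$

## 6. Nonadaptive Methods

**Theorem 2.** *There is a constant $n_0$ such that (4) holds for all $L\ge0$, $\sigma>0$, and $n\ge n_0$.*

*Proof.* For the upper bound, take the largest $j$ for which $n$ nodes suffice to compute all $f_Q$ with $Q\in\mathcal Q_j$. Then $h_j\asymp n^{-1/d}$. Choose $\hat Q$ and $\hat x\in\hat Q$ that maximize $f_{\hat Q}(\hat x)$. By (17),
$$Z(f)-f(\hat x)\le e_{Q_j^*}+e_{\hat Q}\le2e_Q,$$
where $Q$ is the one of these two cubes with the larger $e_Q$. In either case $\Delta_Q(f)\le2e_Q$. Distinguishing whether or not $s_j\zeta_Q\le Lh_j^\beta$, we obtain
$$Z(f)-f(\hat x)\le4c_2Lh_j^\beta+4c_2s_j\max\{\zeta_Q:Q\in\mathcal Q_j,\ \Delta_Q(f)\le4c_2s_j\zeta_Q\}.$$
Now apply (14) with $q\ge p$.

For the lower bound, fix $n$ nodes and an algorithm, and let $\hat x$ be the output for the input $X$. Let $\mathcal E$ be the set of cubes of level $j$ in $D_0$ with no node in their interior. By Lemma 4 we can choose $j\ge2$ with $h=h_j\asymp n^{-1/d}$ such that $\tau$ lies in a cube of $\mathcal E$ with probability at least $c_0/2$.

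For each $Q\in\mathcal E$ select two children, with centers $x_{Q,1}$ and $x_{Q,2}$, and put $\psi_{Q,i}=\psi_{x_{Q,i},h/4}$. These functions vanish at $0$ and at all nodes, and no two are positive at the same point. Let $\xi_{Q,i}$ be the corresponding variables from Lemma 1(i). Consider the events
$$E_{Q,i}=O_h\cap\{\tau\in Q,\ \xi_{Q,i}\le K,\ \psi_{Q,i}(\hat x)=0\}.$$
By Lemma 2, $E\sum_{Q,i}|\xi_{Q,i}|^a1\{\tau\in Q\}\lesssim1$. Together with Lemma 4 this shows that, for a large constant $K$, the union of the $E_{Q,i}$ has probability at least $c_0/4$.

On $E_{Q,i}$, the function $X+2Kh^H\psi_{Q,i}$ produces the same data as $X$. Its maximum is at least $Z(X)+Kh^H$ and is attained only where $\psi_{Q,i}>0$. The method therefore has error at least $Kh^H$ on this function. The function arises from $X$ by adding a constant to $\xi_{Q,i}$, so (9) gives
$$P(E_{Q,i})\lesssim P\{Z(X)-X(\hat x)\ge Kh^H,\ \psi_{Q,i}(\tau)>0\}.$$
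The events on the right are disjoint. Summation yields $e_p(\phi,N)\gtrsim h^H$.

Next put $g_i=c_1L(h/4)^\beta\sum_{Q\in\mathcal E}\psi_{Q,i}$ for $i=1,2$. These functions belong to $G$ by (8). Both $g_1+X$ and $g_2+X$ lead to the output $\hat x$, and at least one $g_i$ vanishes at $\hat x$. On the union of the $E_{Q,i}$, one of the two errors is thus at least $c_1L(h/4)^\beta-Kh^H$. Hence
$$e_p(\phi,N)\ge\frac{c_0}8\big(c_1L(h/4)^\beta-Kh^H\big).$$
The two lower bounds together give $e_p(\phi,N)\gtrsim Lh^\beta+h^H$. ∎

## 7. Adaptive Methods

To *examine* a cube $Q$ means to compute $f_Q$, to choose a maximizer $t_Q$ of $f_Q$ on $Q$, and to evaluate $y_Q=f(t_Q)$. This takes a bounded number of evaluations, and (17) gives
$$\max_Qf-2e_Q\le y_Q\le\max_Qf. \tag{18}$$
Our methods first examine $D$. On each level they retain some of the examined cubes and then examine the children of those cubes. The output is the best point $t_Q$ found on any level. Its error never exceeds $2e_D$.

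**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that (5) holds for all $L\ge0$, $\sigma>0$, and $0<\varepsilon\le\varepsilon_0\sigma$.*

*Proof.* Put $\ell=\ln(1/\varepsilon)$.

*Upper bound.* Let $\Lambda=\ell+\ln(2+L)$ and $\kappa=K\sqrt\Lambda$, with a constant $K\ge1$ chosen below. Put
$$\delta_j=2c_2(Lh_j^\beta+\kappa s_j),$$
and let $J$ be the first level with $\delta_J\le\varepsilon/2$. Then $J\lesssim\Lambda+\ln K$. On level $j<J$ retain the examined cubes whose value $y_Q$ is within $\delta_j$ of the largest value on that level. Stop after level $J$.

Let $\Gamma$ be the event that $\zeta_Q\le\kappa$ for all cubes on levels $0,\dots,J$. By (13), $P(\Gamma^c)\lesssim2^{dJ}e^{-cK^2\Lambda}$. We can therefore fix $K$ so that
$$P(\Gamma^c)\le2^{-dJ},\qquad\big(E(2e_D)^{2p}\cdot P(\Gamma^c)\big)^{1/(2p)}\le\varepsilon/2.$$
Thus $\Gamma^c$ contributes $O(1)$ to the cost and at most $\varepsilon/2$ to the error.

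On $\Gamma$, induction and (18) show that each $Q_j^*$ with $j\le J$ is examined, has value at least $Z(f)-\delta_j$, and is retained if $j<J$. So the error is at most $\delta_J$. Every cube retained on level $j$ has $\Delta_Q(f)\le2\delta_j$. On $\Gamma$ the number of evaluations is therefore
$$O\Big(1+\sum_{j<J}M_j(f,2\delta_j)\Big). \tag{19}$$
By Theorem 1, the $j$th term has expectation $O(2^{jd}\min(1,\delta_j)^a)$.

The levels with $Lh_j^\beta\le\kappa s_j$ contribute at most a constant times
$$J\kappa^a\lesssim\Lambda^{1+a/2}\lesssim\ell^{1+a/2}+L^{d/\beta}.$$
On the remaining levels put $z_j=Lh_j^\beta$. Then $z_j\asymp\delta_j>\varepsilon/2$ and $2^{jd}=(L/z_j)^{d/\beta}$. These levels contribute at most a constant times
$$L^{d/\beta}\Big(\sum_{z_j\ge1}z_j^{-d/\beta}+\sum_{\varepsilon\lesssim z_j<1}z_j^{-\gamma}\Big).$$
The $z_j$ belong to a geometric sequence. The first sum is $O(1)$. The second is $O(\varepsilon^{-\gamma})$, $O(\ell)$, or $O(1)$ according as $\gamma$ is positive, zero, or negative. This proves the upper bound.

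*Lower bound from one scale.* Take any method with error at most $\varepsilon$ and cost $n<\infty$. Let $\mathcal S$ consist of its nodes and its output for the input $X$, so that $E\,\#\mathcal S\le n+1$. If $k\in C$ vanishes on $\mathcal S$, the method runs identically on $X$ and on $X+k$. By Lemma 4, fix a new constant $K\ge1$ such that $P(O_h)\ge c_0/2$ for all $h\le1/4$.

Let $L>0$, and let $h\le1/4$ satisfy $c_0Kh^H>4\varepsilon$. Define $v$ by $c_1Lv^\beta=2Kh^H$. We claim that
$$n+1\ge\frac{c_0}4\Big(\frac h{2v}\Big)^d\asymp L^{d/\beta}h^{-H\gamma}. \tag{20}$$
This is trivial if $2v>h$. Otherwise, by (8), the functions
$$g_z=2Kh^H\sum_{x\in z+h\mathbb Z^d}\psi_{x,v}$$
belong to $G$. Choose $z$ uniformly from $[0,h)^d$, independently of $X$. The probability that $g_z$ does not vanish on $\mathcal S$ is at most $(n+1)(2v/h)^d$.

If (20) fails, then with probability at least $c_0/4$ the event $O_h$ occurs and $g_z$ vanishes on $\mathcal S$. In that case a lattice point next to $\tau$ gives $Z(g_z+X)\ge Z(X)+Kh^H$, while the output has value at most $Z(X)$. For some $z$ the mean error is then at least $c_0Kh^H/4>\varepsilon$, a contradiction.

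For small $\varepsilon_0$ we may take $h^H=8\varepsilon/(c_0K)$ or $h=1/4$ in (20). This gives
$$n+1\gtrsim L^{d/\beta}\max(\varepsilon^{-\gamma},1). \tag{21}$$

*Lower bound from many scales.* Define $R_1$ by $2KR_1^H/b=\sqrt{\ell/2}$. Put $R_2=(c_1L/(2K))^{1/H}$ if $\beta=H$, and $R_2=0$ otherwise. Let $R=\max(R_1,R_2)$. For small $\varepsilon_0$ we have $R\ge4$.

Consider $h\le1/4$ with $h^{d+2}\ge\varepsilon^{1/8}$, and put $v=h/R$. For $x\in D$ let
$$E_x=\{X(x)\ge Z(X)-Kh^H,\ \operatorname{dist}(x,\mathcal S)\ge v\},\qquad k=2Kh^H\psi_{x,v}.$$
On $E_x$ the method has error at least $Kh^H\ge h^2$ for the input $X+k$.

If $R=R_2$, then $k\in G$ by (8), and Markov's inequality gives $P(E_x)\le\varepsilon/h^2$.

If $R=R_1$, use Lemma 1(i). The field $X+k$ arises from $k(0)+X$ by shifting a standard normal variable by $t=\sqrt{\ell/2}$. The density of this shift has second moment $e^{t^2}$, and the constant function $k(0)$ belongs to $G$. The inequalities of Cauchy–Schwarz and Markov give
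$$P(E_x)\le e^{t^2/2}(\varepsilon/h^2)^{1/2}=\varepsilon^{1/4}/h.$$
In both cases $P(E_x)\le\varepsilon^{1/8}h^d$.

Let $n_h$ be the number of points of $\mathcal S$ whose distance from $\tau$ lies in $(h/4,2h)$. On $O_h$ the shell $\{x:h/2\le|x-\tau|\le h\}$ lies in $D$ and has volume at least $h^d$. For each $x$ in the shell, either $E_x$ occurs, or $x$ is within distance $v$ of one of these $n_h$ points. Therefore
$$h^d\,1_{O_h}\le\int_D1_{E_x}\,dx+(2v)^dn_h.$$
If $\varepsilon^{1/8}\le c_0/4$, taking expectations gives $En_h\gtrsim R^d$.

Apply this to all admissible $h=8^{-i}$ with $i\ge1$. Their number has order $\ell$, and the intervals $(h/4,2h)$ are disjoint. Hence
$$n+1\gtrsim\ell R^d.$$
The right side is at least of order $\ell^{1+a/2}$. If $\beta=H$, it is also at least of order $L^{d/\beta}\ell$. For small $\varepsilon_0$ it forces $n\ge1$. Together with (21) this proves the lower bound in (5). ∎

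**Theorem 4.** *Fix $L,\sigma>0$. Then (6) holds for large $n$, with constants that may depend on $L$ and $\sigma$.*

*Proof.* A method with at most $n$ nodes has cost at most $n$. The lower bounds for the error therefore follow from Theorem 3.

Let $\beta<H$ and put $\mu=\beta\gamma/2>0$. Given $J$, retain on level $j<J$ the
$$m_j=\lceil2^{(J+j)\mu}\rceil$$
examined cubes with the largest values $y_Q$, or all of them if there are fewer. Stop after level $J$. This takes $O(2^{J\beta\gamma})$ evaluations.

Let $j^*$ be the last level $j$ on which $Q_j^*$ is examined, and write $2e_{Q_j^*}=U_jh_j^\beta$. By (16), the moments of $U_j$ are bounded uniformly in $j$. By (18), the error is at most $U_{j^*}h_{j^*}^\beta$.

If $j^*=j<J$, then $m_j$ cubes have values at least $y_{Q_j^*}$, so $M_j(f,U_jh_j^\beta)\ge m_j$. Put $T=2^{(J-j)\mu/(a+1)}$, and note that $(h_j^\beta/s_j)^a=2^{2j\mu}$. For every $k$, Theorem 1 gives
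$$P\{j^*=j\}\le P\{U_j>T\}+P\{M_j(f,Th_j^\beta)\ge m_j\}\lesssim T^{-k}+\big(T^a2^{-(J-j)\mu}\big)^k=2T^{-k}.$$
Choose $k$ with $k\mu/(2a+2)>\beta p$. By the Cauchy–Schwarz inequality,
$$e_p(\phi,N)^p\lesssim\sum_{j\le J}2^{-j\beta p}\,2^{-(J-j)k\mu/(2a+2)}\lesssim2^{-J\beta p}.$$
The largest $J$ permitted by $n$ evaluations gives the error $O(n^{-1/\gamma})$.

Now let $\beta\ge H$, and use the method from the proof of Theorem 3. Since $L$ is fixed, $J\lesssim\ell$ and $2\delta_j\le K'\sqrt\ell\,s_j$ for every sufficiently large constant $K'$. Apply Proposition 1 with $K'\sqrt\ell$ in place of $\kappa$ and with $t=2p\ell$. It shows that (19) is $O(\ell^{1+a/2})$ outside an event of probability $O(\varepsilon^{2p})$.

Terminate the method when this number of evaluations is reached. The error is always at most $2e_D$, so by the Cauchy–Schwarz inequality the terminated method has error $O(\varepsilon)$. Since $1/(1+a/2)=2H/(2H+d)$, the assertion follows. ∎

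The method used for $\beta<H$ does not need to know $L$ or $\sigma$. We have not tracked the dependence of the constants on $d$, and we do not treat $H\ge2$, where the proofs of Lemmas 3 and 4 break down.
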